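# A Short Proof of Schöning's Bound for k-SAT and Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Schöning showed that random local search with restarts solves $k$-SAT on $n$ variables in time within a polynomial factor of $(2(1-1/k))^n$. He extended the bound to constraint satisfaction problems (CSP) with $d$ values per variable and constraints of order $l$. We give a short proof of his theorem.

We let a biased coin decide when to restart, and we give each assignment a weight that decays geometrically with its distance from a fixed solution. Two elementary averages show that, until a solution is found, every step raises the expected weight by at least a fixed amount. Since the weight never exceeds 1, this bounds the running time. For all $d,l\ge 2$, a satisfiable CSP is solved in at most $e(4n^2+1)(d(1-1/l))^n$ steps on average.

A separate short induction treats Schöning's original rule of restarting after $3n$ moves, in all these cases except $d=l=2$.

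## 1. Analyses of Local Search for k-SAT

Papadimitriou [7] solved 2-SAT by repeatedly flipping a random variable of a violated clause. Schöning [9] added frequent restarts and obtained the bounds above.

The proofs of his theorem that we know of share one plan. They compare the distance to a solution with a biased walk on the integers, and then estimate the probability that this walk reaches 0 before the next restart. Making the comparison rigorous takes an argument of its own (see [1, Appendix A]). The table lists what each proof needs, with the present one marked [*].

| Quantity estimated | Comparison walk | Further tools | Ref. |
|---|---|---|---|
| paths that first reach 0 at a given time | yes | ballot theorem, entropy estimates, truncation of idle steps for $d>2$ | [9] |
| absorption probability of the infinite walk | yes | gambler's ruin, a bound on the duration of successful walks | [10] |
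| paths of length $3j$ from distance $j$ (3-SAT) | yes | Stirling's formula | [6] |
| paths with one initial distance and one number of wrong steps | yes | entropy estimates, optimized parameters | [11], [1] |
| expected weight after a single step | no | a telescoping sum | [*] |

Our ingredients are classical. The geometric weight is a perturbation of de Moivre's martingale for the gambler's ruin problem. The telescoping sum is the additive drift argument of He and Yao [4] (see also [5]), which is applied to 2-SAT in [3]. Restarting at random times is also a familiar device (e.g. [2]). Xu [12] uses exponential functions of the distance for the same local search, on formulas for which it drifts toward a solution.

What we add is the observation that the perturbed weight grows just fast enough to pay for the restarts, so that a single step is all one has to analyze. Our contribution is the proof. Faster algorithms for $k$-SAT are known, e.g. [8].

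## 2. The Algorithm and Its Analysis

Let $k\ge2$ and $N=4n^2$.

> **input:** a formula in $n\geq 1$ variables whose clauses have between 1 and $k$ literals
>
> Draw an assignment $a$ uniformly at random
> **While** $a$ violates some clause, do one of the following:
> - with probability $\frac1{N+1}$, *restart:* draw a new $a$ uniformly at random
> - with probability $\frac N{N+1}$, *move:* take the first violated clause and flip one of its variables, chosen uniformly at random
>
> Output $a$

One pass through the loop is a *step*. Assume that the formula has a satisfying assignment $a^*$. Call a variable *wrong* if $a$ and $a^*$ differ on it, and let $j(a)$ be the number of wrong variables.

Every violated clause contains a wrong variable. Hence a move lowers $j$ by one with some probability $u'\ge u$, and raises it by one with some probability $v'\le v$, where
$$u=\frac1k,\qquad v=1-\frac1k .$$
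Note that $u\le v$ and $v\ge\frac12$. Define the *weight* of $a$ by
$$w(a)=r^{\,j(a)}\in(0,1],\qquad\text{where}\quad r=\frac uv\cdot\frac n{n+1}.$$

**A move.** If a move turns $a$ into $a'$, then
$$
\begin{aligned}
\frac{\mathbf E\,w(a')}{w(a)}&=1+u'\Big(\frac1r-1\Big)-v'(1-r)\\
&\ge 1+(1-r)\Big(\frac ur-v\Big)=1+(1-r)\frac vn\ \ge\ 1+\frac1N .
\end{aligned}\tag{1}
$$
The last inequality holds because $v\ge\frac12$ and $1-r\ge\frac1{n+1}\ge\frac1{2n}$.

**A restart.** The variables are drawn independently, so the new assignment has expected weight
$$
\mu=\Big(\frac{1+r}2\Big)^n\ \ge\ \Big(\frac n{n+1}\Big)^n\Big(\frac{1+\frac1{k-1}}2\Big)^n\ \ge\ \frac1e\,\big(2(1-1/k)\big)^{-n}.\tag{2}
$$

**A step.** By (1), one step from any non-satisfying assignment $a$ leads to an expected weight of at least
$$
\frac N{N+1}\Big(1+\frac1N\Big)w(a)+\frac{\mu}{N+1}\ =\ w(a)+\frac\mu{N+1}.
$$
Let $T$ be the number of steps taken. Let $W_t$ be the weight after $t$ steps, kept constant once the algorithm has stopped. We have just shown that
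$$\mathbf E\,W_{t+1}-\mathbf E\,W_t\ \ge\ \frac{\mu}{N+1}\Pr(T>t).$$
Since all weights lie in $(0,1]$, the left sides sum to at most 1 over $t\ge 0$. Therefore
$$
\mathbf E\,T=\sum_{t\ge0}\Pr(T>t)\ \le\ \frac{N+1}\mu .\tag{3}
$$
By (2), this is at most $e(4n^2+1)(2(1-1/k))^n$, which is the bound for $k$-SAT.

## 3. General Constraints

A CSP has $n$ variables ranging over a domain of size $d\ge2$. Each constraint is given with a nonempty set of at most $l$ variables that determine its value, and it can be evaluated in polynomial time. We take $l\ge2$, as is implicit in [9]; for $l=1$ the variables can be treated one at a time.

The algorithm is the same, except that a move gives the chosen variable of the first violated constraint one of its $d-1$ other values, uniformly at random.

Again a violated constraint contains a wrong variable. The number $j$ falls if the move picks such a variable and gives it its value in $a^*$. It rises only if the move picks a variable that is not wrong. So we may take
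$$u=\frac1{l(d-1)},\qquad v=1-\frac1l,$$
and define $r$ and $w$ from these as before. We still have $u\le v$ and $v\ge\frac12$. A move may now leave $j$ unchanged, but the computation (1) already allows for this. Thus (1) and (3) hold as written.

Only $\mu$ has to be recomputed. Since $(d-1)r=\frac1{l-1}\cdot\frac n{n+1}$,
$$
\mu=\Big(\frac{1+(d-1)r}d\Big)^n\ \ge\ \Big(\frac n{n+1}\Big)^n\Big(\frac{1+\frac1{l-1}}d\Big)^n\ \ge\ \frac1e\,\big(d(1-1/l)\big)^{-n}.
$$

To handle inputs that may be unsatisfiable, reject once the number of steps exceeds twice the bound on $\mathbf E\,T$. By Markov's inequality, a satisfiable input is then rejected with probability at most $\frac12$, and independent repetitions reduce this error exponentially. An unsatisfiable input is never accepted. Each step takes polynomial time, so we have proved the following.

**Theorem.** *Let $d,l\ge2$. On every satisfiable CSP with $n$ variables, domain size $d$ and constraints of order at most $l$, the algorithm finds a solution within*
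$$e\,(4n^2+1)\,\big(d(1-1/l)\big)^n$$
*steps on average. Hence there is a probabilistic algorithm with one-sided error for the CSP whose complexity is within a polynomial factor of $(d(1-1/l))^n$.*

For $d=2$ this is the first part of Schöning's theorem. For $d>2$ it implies the second part, the bound $(d(1-1/l)+\varepsilon)^n$ for every $\varepsilon>0$, because the $\varepsilon$ absorbs any polynomial in $n$.

The case $d=l=2$ is included and gives $O(n^2)$ steps, as in [7]. In all other cases $u\le v/2$, so $1-r\ge\frac12$ and (1) already holds with $N=4n$. With that choice the algorithm restarts every $O(n)$ steps on average, and the factor $4n^2+1$ becomes $4n+1$.

## 4. Restarting after a Fixed Number of Moves

The proof of the theorem is complete. For readers interested in the procedure of [9] itself, we add a direct analysis of it. One *trial* draws a uniform assignment and makes up to $3n$ moves, testing every assignment it meets.

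Let $d,l\ge 2$ with $(d,l)\ne(2,2)$, and keep $a^*$, $u$ and $v$ from Section 3. Then $u+v\le1$ and $v-u\ge v/2\ge\frac14$. Put $\rho=u/v$.

Let $P_t(j)$ be the least probability of meeting a solution within $t$ moves, taken over all starting assignments with *at most* $j$ wrong variables. By definition, $P_t(j)$ is nonincreasing in $j$.

A move from such an assignment leaves at most $j-1$ wrong variables with probability at least $u$, at most $j$ with probability at least $1-v$, and never more than $j+1$. If the start is already a solution, success is certain. So for $j\ge1$,
$$P_{t+1}(j)\ \ge\ u\,P_t(j-1)+(1-u-v)\,P_t(j)+v\,P_t(j+1).$$

We show by induction on $t$ that, for all $t,j\ge0$,
$$t\,P_t(j)\ \ge\ \rho^{\,j}(t-4j).\tag{4}$$
This is clear if $t=0$ or $j=0$. For the inductive step, let $j\ge1$ and $x=t-4j$. Since $u/\rho=v$ and $v\rho=u$, the recurrence and the induction hypothesis give
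$$
\begin{aligned}
(t+1)P_{t+1}(j)\ \ge\ t\,P_{t+1}(j)\ &\ge\ \rho^{\,j}\big[v(x+4)+(1-u-v)x+u(x-4)\big]\\
&=\rho^{\,j}\big[x+4(v-u)\big]\ \ge\ \rho^{\,j}(x+1).
\end{aligned}
$$

Now put $t=3n$ in (4) and average over the initial assignment. As $(d-1)\rho=\frac1{l-1}$, a trial succeeds with probability at least
$$
\sum_{j=0}^n\binom nj\frac{(d-1)^j}{d^n}\,\rho^{\,j}\Big(1-\frac{4j}{3n}\Big)
=\big(d(1-1/l)\big)^{-n}\sum_{j=0}^n\binom nj\Big(\frac1l\Big)^{j}\Big(1-\frac1l\Big)^{n-j}\Big(1-\frac{4j}{3n}\Big).
$$
The last sum equals $1-\frac4{3l}\ge\frac13$, because the binomial distribution appearing in it has mean $n/l$. We obtain:

**Proposition.** *For $d,l\ge2$ with $(d,l)\neq(2,2)$, one trial solves a satisfiable CSP with probability at least $\frac13\,(d(1-1/l))^{-n}$.*

## 5. Summary

Schöning's theorem follows from one inequality about one step. A move multiplies the expected weight by at least $1+1/N$. This gain covers the weight discarded by restarts of probability $1/(N+1)$, so the weight that the restarts bring in is never lost on average. It cannot accumulate beyond 1, and hence the expected running time is at most $N+1$ divided by the mean weight of a random assignment.
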